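\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\x}{\mathbf x}
\newcommand{\tr}{^{\mathrm T}}

\begin{document}

\title{The stochastic maximum principle for multi-time states cost functionals observed at hitting times of noncharacteristic barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: Yang proved a maximum principle for a cost that depends on the state at finitely many fixed dates. We extend it to dates that depend on the controlled state: each observation is made at a deadline or at the first visit to a barrier, whichever comes first. The control set is convex, the data are deterministic and of polynomial growth, and the diffusion may be controlled and degenerate. We require smooth barriers, bounded coefficients near them, nondegenerate noise in their normal directions, and H\"older continuous first derivatives of the dynamics. Between observations the adjoint equation is unchanged. At a barrier only the tangential part of the jump condition survives, and the system is closed by the identity $\sigma\tr p+Z=0$, where $Z$ is the martingale integrand of the realized cost. We prove that along an optimal pair this system has exactly one solution in a stated growth class, and that this solution satisfies the maximum condition.

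\section{Introduction}

Consider a factory which produces at rate $u(\cdot)$ and faces a noisy demand with mean rate $a(\cdot)$. Its inventory satisfies
$$dX(t)=[u(t)-a(t)]dt+\sigma\,dW(t).$$
Settlements are scheduled at dates $t_1,\dots,t_n$, but a settlement is brought forward if the stock runs out or the warehouse fills up. The actual dates then have the form
$$\tau_i=\inf\{t\ge0:\ g_i(t,X(t))\le0\}\wedge t_i,$$
and the cost is
\begin{equation}\label{intro}
J(u(\cdot))=E\Big[\int_0^{\tau_n}f(t,X(t),u(t))dt+\Psi\big(\tau_1,\dots,\tau_n;X(\tau_1),\dots,X(\tau_n)\big)\Big].
\end{equation}
We study this cost for general controlled stochastic differential equations. For $n=1$ it is the classical exit time problem.

For one fixed terminal date, the maximum principle is due to Bismut \cite{Bi} and Bensoussan \cite{Be} for convex control sets, and to Peng \cite{P} in general. Yang \cite[Theorem 3.1]{Y1} treated the fixed dates $\tau_i=t_i$ with a convex control set. His adjoint process jumps at $t_i$ by the conditional expectation of $\Psi_{x_i}$. Later papers deal with nonconvex control sets and multi-time constraints \cite{Y2}, with stopping time costs approached through multi-time problems \cite{Y3}, and with a terminal date determined by the mean of the state \cite{SY}. Differentiable dependence on the past is treated in \cite{GM,C}, and McKean--Vlasov problems depending on a fixed time grid in \cite{HMP}.

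The cost (\ref{intro}) is not a differentiable, or even continuous, functional of the path. If a Brownian path is moved away from a barrier by $\rho$, its hitting time typically changes by order $\rho^2$, whereas the expectation of the capped hitting time changes by order $\rho$. Thus the first variation comes from rare events, and pathwise differentiation misses it. Two special situations avoid this difficulty. Pakniyat and Caines \cite{PC} obtain a principle with switching surfaces when the noise has no component normal to the surface. When the control acts only through a change of measure, martingale methods apply to measurable path costs; see \cite{DV,H}. We know of no earlier result giving the adjoint equation, its jump conditions and the maximum condition when the noise crosses the barrier, the diffusion is controlled and possibly degenerate, and no smoothness of the value function is assumed.

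Theorem \ref{main} gives such a result for convex control sets and deterministic data, under Assumptions \ref{A1}--\ref{A3}. Without barriers it gives the conclusion of \cite[Theorem 3.1]{Y1}. With barriers, the jump condition of \cite{Y1} is false in the normal direction, as Example \ref{ex} shows. Its tangential part remains true, and the identity $\sigma\tr p+Z=0$ supplies the missing information.

In the proof we vary the driving Brownian motion together with the control, so that the variation of the state becomes tangent to each barrier before that barrier is reached. This idea comes from gradient estimates for harmonic functions, namely Krylov's quasiderivatives \cite{K} and Thalmaier's localized Bismut formula \cite{T}. Our Lyapunov function is also in the spirit of \cite{K}. Since the optimal control is only measurable, we control the steering drift only in a weighted $L^2$ space. We compensate by deducing a matching weighted estimate for $Z$ from optimality. The identity $\sigma\tr p+Z=0$ itself is familiar when the value function is smooth, and in the setting of \cite{H}.

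Section 2 states the problem and gives an example. Section 3 proves the maximum principle. Section 4 shows, under further assumptions, that the jump condition can be written with Lagrange multipliers.

\section{The optimal control problem}

Let $W$ be the canonical $d$-dimensional Brownian motion on Wiener space, with augmented filtration $\{\F_t\}_{0\le t\le T}$. Let $U$ be a convex Borel subset of a Euclidean space, and let $\mathcal U$ be the set of progressively measurable $U$-valued processes. For $u\in\mathcal U$ the state solves
\begin{equation}\label{state}
dX(t)=b(t,X(t),u(t))dt+\sigma(t,X(t),u(t))dW(t),\qquad X(0)=x_0\in\R^m .
\end{equation}
The columns of $\sigma$ are $\sigma^1,\dots,\sigma^d$. We are given deadlines $0<t_1\le\dots\le t_n=T$ and functions $g_i:[0,T]\times\R^m\to\R$ with $g_i(0,x_0)>0$. For a continuous path $\x$ starting at $x_0$, put
$$\tau_i(\x)=\inf\{t:\ g_i(t,\x(t))\le0\}\wedge t_i,$$
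$$\mathcal C(\x,u)=\int_0^{\tau_n(\x)}f(t,\x(t),u(t))dt+\Psi\big((\tau_i(\x))_{i\le n};(\x(\tau_i(\x)))_{i\le n}\big).$$
The times $\tau_i$ may occur in any order and may coincide. The choice $g_i\equiv2$ means that there is no $i$-th barrier, so that $\tau_i=t_i$. A pair $(\bar u,\bar X)$ is optimal if $\bar u$ minimizes $J(u)=E\,\mathcal C(X,u)$ over $\mathcal U$.

The functions $b,\sigma,f,\Psi$ are deterministic and Borel. In the assumptions, $c\ge1$ is a constant and all bounds are uniform in $(t,u)$.

\begin{assumption}\label{A1}
The functions $b,\sigma$ are continuously differentiable in $(x,u)$, and
$$|b_x|+|\sigma_x|\le c,\qquad |b|+|\sigma|+|b_u|+|\sigma_u|\le c(1+|x|).$$
\end{assumption}

\begin{assumption}\label{A2}
The function $f$ is continuously differentiable in $(x,u)$, and $\Psi(s;x)$ is continuously differentiable in $x\in(\R^m)^n$. The functions $f,f_x,f_u,\Psi,\Psi_x$ are bounded by $c(1+|x|)^c$, and
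$$|\Psi(s;x)-\Psi(s';x)|\le c(1+|x|)^c|s-s'|^{1/2}.$$
\end{assumption}

\begin{assumption}\label{A3}
Each $g_i$ is of class $C^3$, with bounded derivatives of orders one to three. Put $O_i=\{(t,x):0\le g_i(t,x)\le1\}$, and let $\nabla$ denote the gradient in $x$.

(i) The functions $b,\sigma$ are bounded on each $O_i\times U$.

(ii) For all $(t,x,u)$ and all real numbers $\lambda_i$,
$$\Big|\sum_{i:(t,x)\in O_i}\lambda_i\,\sigma(t,x,u)\tr\nabla g_i(t,x)\Big|^2\ge c^{-1}\sum_{i:(t,x)\in O_i}\lambda_i^2 .$$

(iii) If some $O_i$ is nonempty, there is $\alpha\in(0,1]$ such that each $\psi\in\{b_x,b_u,\sigma_x,\sigma_u\}$ satisfies
$$|\psi(t,x,u)-\psi(t,x',u')|\le c(1+|x|+|x'|)^c(|x-x'|+|u-u'|)^\alpha .$$
\end{assumption}

The width of the strips $O_i$ can be changed by rescaling $g_i$. If the strips are disjoint, (ii) says only that $|\sigma\tr\nabla g_i|$ is bounded below on $O_i$. If there are no barriers, Assumption \ref{A3} imposes nothing.

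The following example shows that one cannot simply replace $t_i$ by $\tau_i$ in \cite[Theorem 3.1]{Y1}.

\begin{example}\label{ex}
Let $n=d=1$, $m=2$, $g_1(t,x)=x_1$ and $U=[-T-2,T+2]^2$. Write $\tau=\tau_1$ and consider
$$dX_1=u_1dt+dW,\qquad dX_2=u_2dt,\qquad X_1(0)>0,$$
$$\mathcal C(X,u)=\int_0^\tau\Big(\frac{|u|^2}2+X_1\Big)dt+X_2(\tau)+\frac\tau2-\frac{(T-\tau)^3}6 .$$
Apply It\^o's formula to $G(t,x)=(T-t)x_1+x_2+t/2-(T-t)^3/6$. Since $(T-\tau)X_1(\tau)=0$, we get
$$\mathcal C(X,u)=G(0,x_0)+\frac12\int_0^\tau|u+(T-t,1)|^2dt+\int_0^\tau(T-t)dW .$$
Thus $\bar u(t)=-(T-t,1)$ is optimal. It lies in the interior of $U$, so the maximum condition requires $p=\bar u$ before $\tau$.

The adjoint equation for the first component is $dp_1=dt+q_1dW$. The usual condition $p(\tau-)=-\Psi_x=-(0,1)$ would give
$$p_1(t)=-E[\tau-t\,|\,\F_t]>-(T-t)\quad\text{on }\{t<\tau\},$$
and the maximum condition would fail. The correct pair is $p=-(T-t,1)\1_{t<\tau}$, $q=0$. Its tangential component $p_2$ has the usual terminal value. Its normal component is $p_1=-Z$, where $Z=(T-t)\1_{t<\tau}$ is the martingale integrand of the optimal cost.
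\end{example}

\section{Necessary conditions for optimality}

Fix an optimal pair $(\bar u,\bar X)$ and write $\tau_i=\tau_i(\bar X)$. Coefficients and derivatives written without arguments are evaluated along this pair, and $f_x,f_u$ then include the factor $\1_{t<\tau_n}$. Put
$$R_i(t)=g_i(t,\bar X(t)),\qquad N_i(t)=\nabla g_i(t,\bar X(t)),\qquad \nu_i(t)=\sigma\tr N_i(t).$$
Define $Y$ and $Z$ by martingale representation:
$$Y(t)=E[\mathcal C(\bar X,\bar u)\,|\,\F_t]=J(\bar u)+\int_0^tZ\cdot dW .$$
The Hamiltonian is
$$H(t,x,u,p,q)=b(t,x,u)\cdot p+\sum_{j=1}^d\sigma^j(t,x,u)\cdot q^j-\1_{t<\tau_n}f(t,x,u).$$

Arrange the observation dates in increasing order by setting $\theta_0=0$ and $\theta_{k+1}=\min\{\tau_i:\tau_i>\theta_k\}\wedge T$. Then $\theta_{n+1}=T$. Let
$$I_k=\{i:\ \tau_i=\theta_k,\ R_i(\theta_k)=0\}$$
be the set of barriers reached at $\theta_k$. Let $\Pi_k(t)$ be the orthogonal projection onto $\{N_i(t):i\in I_k\}^\perp$; it is the identity if $I_k$ is empty. By Assumption \ref{A3}(ii), $\Pi_k$ is continuous near $\theta_k$. For $e\in\R^m$ put
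$$|e|_{t,\gamma}^2=|e|^2+\sum_{i:\,t<\tau_i}R_i(t)^{-\gamma}(N_i(t)\cdot e)^2,\qquad |e|_t=|e|_{t,7/4}.$$

An \emph{adjoint pair} is a progressively measurable pair $(p,q)$ with $p(T)=0$ and the following four properties. On each $[\theta_k,\theta_{k+1})$, $p$ is continuous, $q$ is pathwise locally square integrable, and
\begin{equation}\label{adj}
-dp=\Big(b_x\tr p+\sum_j(\sigma_x^j)\tr q^j-f_x\Big)dt-q\,dW .
\end{equation}
For $k\ge1$, almost surely on $\{\theta_{k-1}<T\}$,
\begin{equation}\label{jump}
\lim_{t\uparrow\theta_k}\Pi_k(t)p(t)=\Pi_k(\theta_k)\Big(p(\theta_k)-\sum_{i:\,\tau_i=\theta_k}E[\Psi_{x_i}|\F_{\theta_k}]\Big).
\end{equation}
Further,
\begin{equation}\label{close}
\sigma\tr p+Z=0\qquad dt\otimes P\text{-a.e.}
\end{equation}
Finally, for some integrable $\Xi\ge0$, almost surely,
\begin{equation}\label{growth}
|p(t)\cdot e|\le E[\Xi|\F_t]^{1/2}\,|e|_t\qquad\text{for all }t\text{ and }e .
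\end{equation}

Our main result is the following.

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $(\bar u,\bar X)$ be an optimal pair. Then there is exactly one adjoint pair $(p,q)$. For $dt\otimes P$-almost every $(t,\omega)$ it satisfies
\begin{equation}\label{max}
H_u(t,\bar X(t),\bar u(t),p(t),q(t))\cdot(v-\bar u(t))\le0\qquad\text{for all }v\in U.
\end{equation}
\end{theorem}

\begin{remark}
If $g_i\equiv2$ for all $i$, every $\Pi_k$ is the identity. Then (\ref{adj}), (\ref{jump}) and (\ref{max}) are the conclusion of \cite[Theorem 3.1]{Y1}, here with explicit growth bounds on the data. In general, (\ref{growth}) allows the normal component of $p$ to grow like $R_i^{-7/8}$. We prove that this component has a limit at the barrier only under the additional assumptions of Section 4.
\end{remark}

We prepare the proof with five lemmas. The letter $C$ denotes constants that may change from line to line, $\|\cdot\|_r$ is the norm of $L^r(P)$, and $\x^*=\sup_t|\x(t)|$. We write $[\x]_\eta$ for the sum of $1+\x^*$ and the $\eta$-H\"older seminorm of $\x$. We shall use that all martingales of our filtration are continuous and all its stopping times are predictable.

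For $u\in\mathcal U$ and a progressively measurable $\beta$ with $|\beta|\le1$, consider
\begin{equation}\label{shift}
dX=b(t,X,u)dt+\sigma(t,X,u)(dW+\beta\,dt).
\end{equation}
Let $X^{u,\beta}$ be the solution starting at $x_0$. For $\eta<1/2$ and $r<\infty$, the norm $\|[X^{u,\beta}]_\eta\|_r$ is bounded uniformly in $(u,\beta)$.

The first lemma is a standard type of estimate for noncharacteristic boundaries; compare \cite{BGG}.

\begin{lemma}\label{hit}
Let $\mu>1/2$. If a continuous adapted process $X$ satisfies (\ref{shift}) from a stopping time $S$ on, then
\begin{equation}\label{hit1}
E\big[((\tau_i(X)-S)^+)^\mu\big]\le C_\mu E\big[g_i(S,X(S))\1_{S<\tau_i(X)}\big].
\end{equation}
If $X$ and $X'$ both satisfy equations of the form (\ref{shift}) from $S=\tau_i(X)\wedge\tau_i(X')$ on, then
\begin{equation}\label{hit2}
E|\tau_i(X)-\tau_i(X')|^\mu\le C_\mu E\big[|g_i(S,X(S))-g_i(S,X'(S))|\,\1_{\tau_i(X)\ne\tau_i(X')}\big].
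\end{equation}
\end{lemma}

\noindent\textbf{Proof}: Put $R=g_i(\cdot,X)$ and $\tau=\tau_i(X)$. While $0\le R\le1$, the drift of $R$ is bounded and its quadratic variation has density at least $c^{-1}$. Hence there is $\ell_0\in(0,1]$ such that, for $\ell\le\ell_0$, the drift of $R(2\ell-R)$ is at most $-1/(2c)$ while $0\le R\le\ell$.

On $\{S<\tau,\ R(S)<\ell\}$ let $S'=\inf\{t\ge S:R(t)=\ell\}\wedge\tau$. Optional stopping gives
$$\frac1{2c}E[S'-S|\F_S]+\ell^2P(R(S')=\ell\,|\F_S)\le2\ell R(S).$$
Therefore
$$P(\tau-S>s\,|\F_S)\le C(\ell/s+1/\ell)R(S)\quad\text{on }\{S<\tau\},$$
the bound being trivial when $R(S)\ge\ell$. Taking $\ell=\ell_0\sqrt{s/T}$ gives the bound $CR(S)s^{-1/2}$. Integration against $\mu s^{\mu-1}ds$ on $(0,T)$ proves (\ref{hit1}).

If the two times in (\ref{hit2}) differ, then $S<t_i$, so $g_i$ vanishes at time $S$ along one of the paths. Applying (\ref{hit1}) to each process and adding gives (\ref{hit2}). \hfill$\Box$

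\medskip
The next lemma permits us to vary the noise. Let
$$L^\beta(t)=\exp\Big(-\int_0^t\beta\cdot dW-\frac12\int_0^t|\beta|^2ds\Big).$$

\begin{lemma}\label{gir}
For all $u\in\mathcal U$ and $|\beta|\le1$, we have $E[L^\beta(T)\,\mathcal C(X^{u,\beta},u)]\ge J(\bar u)$.
\end{lemma}

\noindent\textbf{Proof}: Suppose first that, for a deterministic grid $(s_l)$, the process $\beta$ is constant and $\F_{s_l}$-measurable on each $(s_l,s_{l+1}]$. By induction on $l$, the process $W'=W+\int\beta\,dt$ generates the same augmented filtration as $W$. Thus $u=\tilde u(W')$ almost everywhere, for some $\tilde u\in\mathcal U$. Under $L^\beta(T)P$, $W'$ is a Brownian motion. The expectation is therefore $J(\tilde u)\ge J(\bar u)$.

In general, approximate $\beta$ in $L^2(dt\otimes P)$ by such step processes, bounded by one. The densities converge in $L^2$, and the states converge in the supremum norm in every $L^r$. The observation times converge in probability by (\ref{hit2}). The costs thus converge in probability and are bounded in every $L^r$, so the inequality passes to the limit. \hfill$\Box$

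\medskip
Let $\delta(t)=1\wedge\min\{R_i(t):t<\tau_i\}$, with $\min\emptyset=\infty$. We now use optimality to estimate $Z$ near the barriers.

\begin{lemma}\label{Zlem}
We have
$$E\int_0^T\big(\delta^{-3/4}+\delta^{-1/4}|Z|^2\big)dt<\infty .$$
\end{lemma}

\noindent\textbf{Proof}: Let $X^{t,\x,u}$ equal the path $\x$ on $[0,t]$ and solve (\ref{state}) afterwards. Let $\mathcal J(t,\x,u)$ be its expected cost, with the running cost before $t$ omitted. Put $V(t,\x)=\inf_{u\in\mathcal U}\mathcal J(t,\x,u)$. We first check that, for each $t$,
\begin{equation}\label{dpp}
Y(t)=\int_0^{t\wedge\tau_n}f(s,\bar X,\bar u)ds+V(t,\bar X)\quad\text{a.s.}
\end{equation}

The quantity $\mathcal J(t,\x,u)$ depends on $\x$ only through $\x(t)$, the set $I=\{i:\tau_i(\x)\le t\}$, and the dates and positions recorded for $i\in I$. For fixed $I$ it is continuous in these finite-dimensional data, uniformly in $u$, by (\ref{hit2}) and the usual stability of the state. In particular, $V(t,\cdot)$ is Borel.

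Conditionally on $\F_t$, the state solves (\ref{state}) after $t$, with the control obtained by freezing the past of $W$; see \cite{CTT}. This gives ``$\ge$'' in (\ref{dpp}). It also shows that controls independent of $\F_t$ suffice in the definition of $V$. By the continuity above, for $\varepsilon>0$ there is a countable Borel partition of the data on each cell of which one such control is $\varepsilon$-optimal. Use $\bar u$ until $t$, and afterwards the control of the cell reached. Optimality of $\bar u$ shows that $EY(t)$ is at most $\varepsilon$ plus the expectation of the right side of (\ref{dpp}). This proves (\ref{dpp}).

Next fix $s<t$ and a path with $[\x]_{1/3}<\infty$. Put $X'=X^{s,\x,u}$ and $X''=X^{t,\x,u}$. For every $r<\infty$, uniformly in $u$,
$$\|(X'-X'')^*\|_r\le C[\x]_{1/3}(t-s)^{1/3},\qquad \|[X']_{1/3}+[X'']_{1/3}\|_r\le C[\x]_{1/3}.$$
Let $\tau',\tau''$ be the $i$-th observation times of these processes, and let $S=(\tau'\wedge\tau'')\vee t$. If $\tau'\ne\tau''$, the earlier one is a visit to the barrier after time $s$, because the paths agree until $s$. This visit precedes $S$ by at most $t-s$. Hence
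$$|\tau'-\tau''|\le t-s+(\tau'\vee\tau''-S)^+ .$$
On $\{\tau'\vee\tau''>S\}$, the value of $g_i$ at time $S$ along the path not yet observed is at most
$$C(X'-X'')^*+C([X']_{1/3}+[X'']_{1/3})(t-s)^{1/3}.$$
Thus (\ref{hit1}) gives $E|\tau'-\tau''|^{2/3}\le C[\x]_{1/3}(t-s)^{1/3}$.

The two realized costs differ by at most a polynomial in $[X']_{1/3}+[X'']_{1/3}$, multiplied by
$$t-s+(X'-X'')^*+\sum_i|\tau_i(X')-\tau_i(X'')|^{1/3}.$$
By the Cauchy--Schwarz inequality,
$$|V(t,\x)-V(s,\x)|\le C[\x]_{1/3}^C(t-s)^{1/6}.$$
Use (\ref{dpp}) at rational times and the continuity of $Y$. We obtain $|Y(t)-Y(s)|\le\Gamma|t-s|^{1/6}$ for all $s,t$, where $\Gamma$ has moments of all orders.

Finally, let $S_\ell=\inf\{t:R_i(t)\le\ell\}\wedge\tau_i$. By (\ref{hit1}), $E(\tau_i-S_\ell)\le C\ell$ and
$$E\int_{S_\ell}^{\tau_i}|Z|^2dt=E|Y(\tau_i)-Y(S_\ell)|^2\le\|\Gamma^2\|_2\big(E(\tau_i-S_\ell)^{2/3}\big)^{1/2}\le C\ell^{1/2}.$$
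Multiply these two bounds by $\ell^{-3/4}$ and $\ell^{-1/4}$, respectively. Summing over $\ell=1,\frac12,\frac14,\dots$ and over $i$ proves the lemma. \hfill$\Box$

\medskip
We can now differentiate the cost along variations that are tangent to the barriers.

\begin{lemma}\label{var}
Let $v$ be bounded, with $\bar u+v\in\mathcal U$. Let $h$ be progressively measurable, with
$$E\int_0^T(|h|^{3/2}+|Z||h|)dt<\infty ;$$
if all $O_i$ are empty, suppose that $h$ is bounded. Let $y$ solve
\begin{equation}\label{vareq}
dy=(b_xy+b_uv+\sigma h)dt+\sum_j(\sigma_x^jy+\sigma_u^jv)dW^j,\qquad y(0)=0 .
\end{equation}
Suppose that, for some $\Theta\in L^{3/2}(P)$ and every $i$,
\begin{equation}\label{tan}
|N_i(t)\cdot y(t)|\le\Theta R_i(t)^{1/2}\quad\text{whenever }t\le\tau_i\text{ and }R_i(t)\le\tfrac12 .
\end{equation}
Then
\begin{equation}\label{varineq}
E\Big[\sum_i\Psi_{x_i}\cdot y(\tau_i)+\int_0^T(f_x\cdot y+f_u\cdot v-Z\cdot h)dt\Big]\ge0 .
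\end{equation}
\end{lemma}

\noindent\textbf{Proof}: Suppose first that some $O_i$ is nonempty. For $0<\rho<1$ set
$$M=\rho^{-\alpha/4},\qquad h^M=h\1_{|h|\le M},\qquad \beta=\rho h^M,\qquad u^\rho=\bar u+\rho v .$$
Write $X^\rho=X^{u^\rho,\beta}$, $\tau_i^\rho=\tau_i(X^\rho)$ and $L^\rho=L^\beta$. Let $y^M$ solve (\ref{vareq}) with $h^M$ in place of $h$, and put $\Delta=(X^\rho-\bar X)^*$. The standard moment estimates and Assumption \ref{A3}(iii) give
$$\|\Delta\|_r+\|(L^\rho-1)^*\|_r\le C_r\rho M,\qquad \|(X^\rho-\bar X-\rho y^M)^*\|_2\le C(\rho M)^{1+\alpha}.$$
Since $|\sigma|\le c(1+\bar X^*)$, H\"older's inequality also gives
$$\|(y^M-y)^*\|_{6/5}\le C\Big(E\int_0^T|h|^{5/4}\1_{|h|>M}dt\Big)^{4/5}\le CM^{-1/5}.$$
Consequently, $\mathcal R=(X^\rho-\bar X-\rho y)^*$ satisfies
\begin{equation}\label{rem}
\|\mathcal R\|_{6/5}\le C\rho^{1+\alpha/20}.
\end{equation}

We show that the change of the observation times costs $o(\rho)$. Let $S=\tau_i\wedge\tau_i^\rho$ and
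$$\zeta=|g_i(S,X^\rho(S))-R_i(S)|\,\1_{\tau_i\ne\tau_i^\rho}.$$
On $\{\tau_i\ne\tau_i^\rho\}$, $R_i(S)$ equals $0$ or $\zeta$. Hence $R_i(S)\le\zeta\le C\Delta$ there. If $R_i(S)\le1/2$, Taylor's formula and (\ref{tan}) give
$$\zeta\le C(\rho\,\Theta\Delta^{1/2}+\mathcal R+\Delta^2).$$
If $R_i(S)>1/2$, the same bound follows from $\zeta\le2\zeta^2$. Thus $E\zeta\le C\rho^{1+\alpha/20}$.

Choose $r\in(1,1+\alpha/20)$ and $\eta\in(\frac1{2r},\frac12)$. Let $\widetilde{\mathcal C}^\rho$ be the cost of $(X^\rho,u^\rho)$ computed with the unperturbed times $\tau_i$. Assumption \ref{A2}, H\"older's inequality and (\ref{hit2}) yield
\begin{align*}
E\big[L^\rho(T)|\mathcal C(X^\rho,u^\rho)-\widetilde{\mathcal C}^\rho|\big]
&\le C\sum_iE\big[L^\rho(T)[X^\rho]_\eta^C|\tau_i^\rho-\tau_i|^\eta\big]\\
&\le C\sum_i\big(E|\tau_i^\rho-\tau_i|^{\eta r}\big)^{1/r}
\le C\rho^{(1+\alpha/20)/r}=o(\rho).
\end{align*}

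Now apply the mean value formula to $\widetilde{\mathcal C}^\rho-\mathcal C(\bar X,\bar u)$. The averaged derivatives converge to $\Psi_{x_i},f_x,f_u$ with moments of every order. Together with (\ref{rem}), this gives
$$\rho^{-1}E\big[L^\rho(T)(\widetilde{\mathcal C}^\rho-\mathcal C(\bar X,\bar u))\big]\longrightarrow E\Big[\sum_i\Psi_{x_i}\cdot y(\tau_i)+\int_0^T(f_x\cdot y+f_u\cdot v)dt\Big].$$
Finally,
$$\rho^{-1}E[(L^\rho(T)-1)Y(T)]=-E\int_0^TL^\rho\,h^M\cdot Z\,dt=-E\int_0^Th^M\cdot Z\,dt+O(\rho M^2),$$
which tends to $-E\int_0^T h\cdot Z\,dt$. Lemma \ref{gir} now proves (\ref{varineq}).

If all $O_i$ are empty, take $M$ to be a fixed bound for $h$ and $\rho$ small. The times do not move. Assumption \ref{A1} and dominated convergence give $\|\mathcal R\|_2=o(\rho)$, and the last two displays apply unchanged. \hfill$\Box$

\medskip
It remains to construct enough tangent variations. Let
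$$\mathcal A(t)=\{i:\ t<\tau_i,\ R_i(t)\le1\}.$$
By Assumption \ref{A3}(ii), the vectors $\nu_i$, $i\in\mathcal A(t)$, have a uniformly bounded dual basis $\hat\nu_i$ in their span. Thus $\nu_i\cdot\hat\nu_l=\1_{i=l}$ for $i,l\in\mathcal A(t)$. For a constant $\kappa>0$, define the feedback
$$K(t)e=-\kappa\sum_{i\in\mathcal A(t)}\frac{N_i(t)\cdot e}{R_i(t)^2}\,\hat\nu_i(t).$$

\begin{lemma}\label{steer}
For a sufficiently large $\kappa$, the following holds. For every stopping time $S$ and every $\F_S$-measurable vector $e$, the equation
\begin{equation}\label{loop}
dy=(b_x+\sigma K)y\,dt+\sum_j\sigma_x^jy\,dW^j,\qquad y(S)=e,
\end{equation}
has a unique continuous solution $y=y^{S,e}$ on $[S,T]$ with $\int_S^T|Ky|dt<\infty$. For $\gamma\in\{7/4,15/8\}$ and every stopping time $S'\in[S,T]$,
\begin{equation}\label{en}
E\Big[|y(S')|_{S',\gamma}^2+\int_S^T\delta^{2-\gamma}|Ky|^2dt\,\Big|\,\F_S\Big]\le C|e|_{S,\gamma}^2,
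\end{equation}
\begin{equation}\label{sup}
E\Big[\sup_{S\le t\le T}|y(t)|_{t,\gamma}^{3/2}\,\Big|\,\F_S\Big]\le C|e|_{S,\gamma}^{3/2}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof}: By restriction to events in $\F_S$, we may assume that $|e|_{S,\gamma}$ is bounded. Put $S^+=\min\{\tau_i:\tau_i>S\}\wedge T$. On $[S,S^+)$ the feedback $K$ is pathwise locally bounded, so (\ref{loop}) has a unique solution there.

Choose smooth nonnegative functions $\varphi,w$ on $(0,\infty)$ such that $\varphi(R)=R^{1/16}$ and $w(R)=R^{-\gamma}$ for $R\le1/2$, while $\varphi$ is constant and $w=0$ for $R\ge1$. With $a_i=N_i\cdot y$, put
$$\Lambda(t)=\Big(1+\sum_{i:\,t<\tau_i}\varphi(R_i)\Big)|y|^2+\sum_{i:\,t<\tau_i}w(R_i)a_i^2 .$$
This is comparable to $|y(t)|^2_{t,\gamma}$.

For $i\in\mathcal A(t)$, the It\^o coefficients of $R_i$ and $N_i$ are bounded. Since $\nu_i\cdot Ky=-\kappa R_i^{-2}a_i$,
$$da_i=\big(-\kappa R_i^{-2}a_i+O(|y|)\big)dt+O(|y|)\cdot dW,$$
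with constants independent of $\kappa$. We use
$$2R_i^{-\gamma-1}|a_i||y|\le R_i^{-\gamma-2}a_i^2+R_i^{-\gamma}|y|^2$$
to bound the covariation term. When $R_i\le1/2$, the drift of $w(R_i)a_i^2$ is then at most
$$(C_0-2\kappa)R_i^{-\gamma-2}a_i^2+C_0R_i^{-\gamma}|y|^2,$$
where $C_0$ is independent of $\kappa$ and serves for both values of $\gamma$. Fix $\kappa=C_0+1$. From now on constants may depend on $\kappa$.

The drift of $|y|^2$, multiplied by its bounded prefactor in $\Lambda$, is at most
$$C|y|^2+C\sum_{i\in\mathcal A}R_i^{-2}|a_i||y|\le C|y|^2+\sum_{i\in\mathcal A}\big(R_i^{-\gamma-2}a_i^2+CR_i^{\gamma-2}|y|^2\big).$$
When $R_i\le1/2$, the drift of $\varphi(R_i)$ and its covariation with $|y|^2$ contribute at most
$$\big(-c_1R_i^{-31/16}+CR_i^{-15/16}\big)|y|^2 .$$
Here $c_1>0$, because $|\nu_i|^2\ge c^{-1}$. When $1/2<R_i\le1$, all the terms just considered are $O(|y|^2)$. Since $31/16$ exceeds $\gamma$, $2-\gamma$ and $15/16$, the drift of $\Lambda$ is at most
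$$C_1\Lambda-\sum_{i\in\mathcal A}R_i^{-\gamma-2}a_i^2 .$$
Thus
\begin{equation}\label{superm}
\exp(-C_1t)\Lambda(t)+\int_S^t\exp(-C_1s)\sum_{i\in\mathcal A}R_i^{-\gamma-2}a_i^2\,ds
\end{equation}
is a nonnegative local supermartingale on $[S,S^+)$. Moreover,
$$\delta^{2-\gamma}|Ky|^2\le C\sum_{i\in\mathcal A}R_i^{-\gamma-2}a_i^2 .$$

It follows that $y$ is pathwise bounded on $[S,S^+)$ and that $\int_S^{S^+}\delta^{2-\gamma}|Ky|^2dt<\infty$. Lemma \ref{Zlem} and the Cauchy--Schwarz inequality give $\int_S^{S^+}|Ky|dt<\infty$. All integrals in (\ref{loop}) therefore converge at $S^+$, and $y$ extends continuously to that time.

At $S^+$, some nonnegative terms drop out of $\Lambda$ and the others are continuous. Hence $\Lambda(S^+)\le\liminf_{t\uparrow S^+}\Lambda(t)$. We restart at $S^+$ and reach $T$ in at most $n+1$ steps. By Fatou's lemma, (\ref{superm}) satisfies the supermartingale inequality at all stopping times in $[S,T]$. This proves (\ref{en}). The maximal inequality gives $P(\sup\Lambda>\lambda\,|\F_S)\le C\Lambda(S)/\lambda$, and integration in $\lambda$ proves (\ref{sup}). \hfill$\Box$

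\bigskip
\noindent\textbf{Proof of Theorem \ref{main}.}

\emph{Step 1: construction of $(p,q)$.} With $y=y^{S,e}$, define
$$D(S,e)=\sum_i\1_{S<\tau_i}\Psi_{x_i}\cdot y(\tau_i)+\int_S^T(f_x\cdot y-Z\cdot Ky)dt .$$
By Lemma \ref{Zlem}, the random variable
$$\Xi_0=\sum_i|\Psi_{x_i}|^2+\int_0^T\big(|f_x|^2+\delta^{-1/4}|Z|^2\big)dt$$
is integrable. For any event $G$, (\ref{en}) with $\gamma=7/4$ gives
\begin{equation}\label{Dbound}
E[\1_G|D(S,e)|\,|\F_S]\le C|e|_S\,E[\1_G\Xi_0|\F_S]^{1/2}.
\end{equation}

Let $\Phi_k$ be the matrix solution of (\ref{loop}) that equals the identity at $\theta_k$. It is invertible on $[\theta_k,\theta_{k+1})$, since the coefficients are locally bounded there. By (\ref{Dbound}), the formula $M_k(t)\cdot e=E[D(\theta_k,e)|\F_t]$, $e\in\R^m$, defines a continuous local martingale for $t\ge\theta_k$. Define $p$ on $[\theta_k,\theta_{k+1})$ by
$$\Phi_k(t)\tr p(t)=-M_k(t)+\int_{\theta_k}^t\Phi_k\tr(f_x-K\tr Z)ds,$$
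and put $p(T)=0$. On $\{\theta_k\le S<\theta_{k+1}\}$ we have $y^{S,e}=\Phi_k\Phi_k(S)^{-1}e$. Hence, for every stopping time $S$ and every $\F_S$-measurable $e$,
\begin{equation}\label{rep}
p(S)\cdot e=-E[D(S,e)|\F_S].
\end{equation}
Now (\ref{Dbound}) and right continuity give (\ref{growth}). Martingale representation and It\^o's formula provide a process $q$ such that, on each $[\theta_k,\theta_{k+1})$,
\begin{equation}\label{pen}
-dp=\Big(b_x\tr p+\sum_j(\sigma_x^j)\tr q^j-f_x+K\tr(\sigma\tr p+Z)\Big)dt-q\,dW .
\end{equation}

\emph{Step 2: proof of (\ref{adj}), (\ref{close}) and (\ref{max}).} Fix $k$. Choose stopping times $S_l\uparrow\theta_{k+1}$, with $S_l\ge\theta_k$ and with $S_l<\theta_{k+1}$ on $\{\theta_k<T\}$. We may arrange that $1/\delta$, $p$, $\bar X$ and $\int_{\theta_k}^\cdot|q|^2dt$ are bounded on $(\theta_k,S_l]$.

Let $v,h_0$ be bounded progressively measurable processes vanishing outside $(\theta_k,S_l]$, with $\bar u+v\in\mathcal U$. Solve (\ref{vareq}) with
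$$h=Ky+h_0 .$$
The solution is zero until $\theta_k$. It solves a linear equation with bounded coefficients until $S_l$, and afterwards it is given by Lemma \ref{steer}. In particular, $E|y(S_l)|_{S_l}^2<\infty$.

We check the hypotheses of Lemma \ref{var}. We have
$$|Ky|^{3/2}\le\delta^{1/4}|Ky|^2+\delta^{-3/4},\qquad 2|Z||Ky|\le\delta^{1/4}|Ky|^2+\delta^{-1/4}|Z|^2 .$$
Both right sides are integrable, by (\ref{en}) and Lemma \ref{Zlem}. For $t<\tau_i$, condition (\ref{tan}) follows from the lower bound on $\delta$ up to $S_l$, and from (\ref{sup}) afterwards. It extends to $t=\tau_i$ by continuity. If all $O_i$ are empty, then $K=0$ and $h$ is bounded.

If $\tau_i\le S_l$, then $\tau_i\le\theta_k$ and $y(\tau_i)=0$. Thus (\ref{varineq}) and (\ref{rep}) give
$$0\le E\Big[-p(S_l)\cdot y(S_l)+\int_{\theta_k}^{S_l}\big(f_x\cdot y+f_u\cdot v-Z\cdot(Ky+h_0)\big)dt\Big].$$
By (\ref{pen}), the drift of $p\cdot y$ on $(\theta_k,S_l]$ is
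$$f_x\cdot y-Z\cdot Ky+p\cdot b_uv+\sum_jq^j\cdot\sigma_u^jv+(\sigma\tr p)\cdot h_0 .$$
Its stochastic integral has mean zero, by the choice of $S_l$. Consequently,
$$E\int_{\theta_k}^{S_l}\big(H_u\cdot v+(\sigma\tr p+Z)\cdot h_0\big)dt\le0 .$$
Taking $v=0$ and varying $h_0,l,k$ proves (\ref{close}). Equation (\ref{pen}) then reduces to (\ref{adj}).

Next take $v=\1_A(v_0-\bar u)/(1+|v_0-\bar u|)$, where $v_0\in U$ and $A\subset(\theta_k,S_l]$ is progressively measurable. Letting $v_0$ range over a countable dense subset of $U$ proves (\ref{max}).

\emph{Step 3: the jump condition.} Fix $k\ge1$, write $\theta=\theta_k$, and put
$$\pi=p(\theta)-\sum_{i:\,\tau_i=\theta}E[\Psi_{x_i}|\F_\theta].$$
For $I\subset\{1,\dots,n\}$ and an integer $l$, let
$$G=\{\theta_{k-1}<T,\ I_k=I,\ |\pi|\le l\}\in\F_\theta .$$
It suffices to prove (\ref{jump}) on each such event. Introduce the continuous, increasing, integrable process
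$$B(t)=\int_0^t\big(|f_x|^2+\delta^{-1/4}(1+|Z|^2)\big)ds .$$

Fix a rational $s$ and work on $\{\theta_{k-1}\le s<\theta\}$. Put $\varepsilon(s)=E[B(\theta)|\F_s]-B(s)$. Let $e$ be the projection of a fixed unit vector onto $\{N_i(s):i\in I\}^\perp$, and let $y=y^{s,e}$. The Burkholder--Davis--Gundy inequality, H\"older's inequality and Lemma \ref{steer} give
\begin{align*}
E[|y(\theta)-e|\,|\F_s]
&\le CE\Big[(\theta-s)^{1/2}\sup_{t\ge s}|y(t)|+\int_s^\theta|Ky|dt\,\Big|\F_s\Big]\\
&\le C|e|_s\big(\varepsilon(s)^{1/3}+\varepsilon(s)^{1/2}\big).
\end{align*}
By (\ref{rep}) at time $\theta$,
$$E[D(s,e)|\F_\theta]=-\pi\cdot y(\theta)+\int_s^\theta(f_x\cdot y-Z\cdot Ky)dt .$$
Given $\F_s$, the absolute value of the last integral has expectation at most $C|e|_s\varepsilon(s)^{1/2}$. Split (\ref{rep}) at time $s$ over $G$ and $G^c$, and use (\ref{Dbound}) on $G^c$. We obtain
$$\big|\big(p(s)-E[\1_G\pi|\F_s]\big)\cdot e\big|\le C_l|e|_s\Big(E[\1_{G^c}\Xi_0|\F_s]^{1/2}+\varepsilon(s)^{1/3}+\varepsilon(s)^{1/2}\Big).$$

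Now let $s\uparrow\theta$ through the rationals, on $G$. The factor $|e|_s$ stays bounded: $N_i(s)\cdot e=0$ for $i\in I$, and $R_i(\theta)>0$ for every other $i$ with $\tau_i\ge\theta$. By continuity of martingales, the bracket on the right tends to zero and $E[\1_G\pi|\F_s]\to\pi$. Since $p$ and $\Pi_k$ are continuous just before $\theta$, this proves (\ref{jump}).

\emph{Step 4: uniqueness.} Let $(\hat p,\hat q)$ be the difference of two adjoint pairs. It satisfies the homogeneous forms of (\ref{adj})--(\ref{close}) and a bound of the form (\ref{growth}). Fix $s$ and $e\in\R^m$, put $y=y^{s,e}$, and restrict to an event in $\F_s$ on which $|e|_{s,15/8}$ is bounded. Between observation dates, the drift of $\hat p\cdot y$ is $(\sigma\tr\hat p)\cdot Ky=0$.

We claim that $\hat p\cdot y$ is continuous at each $\theta_k>s$. By (\ref{sup}) with $\gamma=15/8$, for $i\in I_k$ and $s\le t<\theta_k$,
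$$|N_i(t)\cdot y(t)|\le C(\omega)R_i(t)^{15/16}.$$
Hence $y(\theta_k)=\Pi_k(\theta_k)y(\theta_k)$. Since the normals $N_i(\theta_k)$, $i\in I_k$, are linearly independent, we also have, as $t\uparrow\theta_k$,
$$|y(t)-\Pi_k(t)y(t)|_t\le C(\omega)\sum_{i\in I_k}R_i(t)^{1/16}\longrightarrow0 .$$
By (\ref{growth}), the normal part of $y$ makes no contribution to the limit of $\hat p\cdot y$. By (\ref{jump}), the tangential part contributes $\hat p(\theta_k)\cdot y(\theta_k)$. This proves the claim.

For every stopping time $S\ge s$ and every event $G$, (\ref{growth}) and (\ref{en}) give
$$E[\1_G|\hat p(S)\cdot y(S)|]\le C\big(E\big[\1_GE[\Xi|\F_S]\big]\big)^{1/2}.$$
The variables $\hat p(S)\cdot y(S)$ are therefore uniformly integrable. Thus $\hat p\cdot y$ is a martingale on $[s,T]$. Its terminal value is zero, so $\hat p(s)\cdot e=0$. Right continuity gives $\hat p=0$, and then $\hat q=0$ almost everywhere. \hfill$\Box$

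\section{The jump condition with multipliers}

We finish with a class of problems in which the normal component of $p$ also has a limit. It includes the classical exit time problem with bounded smooth data. Let $\mathcal B$ be the set of indices $i$ for which $O_i$ is nonempty.

\begin{theorem}\label{mult}
In addition to the assumptions of Theorem \ref{main}, suppose that $b,\sigma,f,f_x$ are bounded and that
$$\Psi(s;x)=\Psi_0\big(s;(x_i)_{i\notin\mathcal B}\big)+\sum_{i\in\mathcal B}\phi_i(s_i,x_i),$$
where $\Psi_0$ is Lipschitz and each $\phi_i$ is of class $C^{1,2}$ with bounded derivatives. Then $Z$ is bounded and $p$ has left limits. On $\{\theta_{k-1}<T\}$ there are unique $\F_{\theta_k}$-measurable multipliers $\lambda_i$, $i\in I_k$, such that
$$p(\theta_k-)=p(\theta_k)-\sum_{i:\,\tau_i=\theta_k}E[\Psi_{x_i}|\F_{\theta_k}]+\sum_{i\in I_k}\lambda_i\nabla g_i(\theta_k,\bar X(\theta_k)).$$
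\end{theorem}

\noindent\textbf{Proof}: Use the processes $X',X''$ from the proof of Lemma \ref{Zlem}, and put
$$\epsilon(\x)=(t-s)^{1/2}+\sup_{s\le s'\le t}|\x(s')-\x(s)| .$$
Since the coefficients are bounded, $(X'-X'')^*$ and the oscillations of both paths on $[s,t]$ have expectation at most $C\epsilon(\x)$. The argument in that proof, now with $\mu=1$, gives $E|\tau'-\tau''|\le C\epsilon(\x)$ for each pair of observation times. The expected contributions of $f$ and $\Psi_0$ therefore differ by at most $C\epsilon(\x)$.

Consider the term $\phi_i$. If $\tau_i(\x)\le s$, it is the same for both paths. Otherwise $\tau',\tau''\ge s$. Replacing $X''(\tau'')$ by $X'(\tau'')$ changes its expectation by at most $C\epsilon(\x)$, and It\^o's formula gives
$$\big|E[\phi_i(\tau',X'(\tau'))-\phi_i(\tau'',X'(\tau''))]\big|\le CE|\tau'-\tau''| .$$
Thus $|V(t,\x)-V(s,\x)|\le C\epsilon(\x)$. By (\ref{dpp}),
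$$E\Big[\int_s^t|Z|^2ds'\,\Big|\F_s\Big]=E[|Y(t)-Y(s)|^2|\F_s]\le CE[\epsilon(\bar X)^2|\F_s]\le C(t-s).$$
This holds for all $s<t$, so $|Z|^2\le C$ almost everywhere.

Just before $\theta_k$, write $p=\Pi_kp+\sum_{i\in I_k}\lambda_i(t)N_i$. By (\ref{close}),
$$\sum_{i\in I_k}\lambda_i(t)\nu_i=-Z-\sigma\tr\Pi_kp .$$
By (\ref{jump}) and Assumption \ref{A3}(ii), the $\lambda_i(t)$ are pathwise bounded near $\theta_k$. This holds first for almost every $t$, and then for every $t$ by continuity. Hence $p$ is pathwise bounded on $[\theta_{k-1},\theta_k)$.

Let $\Phi$ be the fundamental matrix of (\ref{loop}) with $K=0$. It is continuous and invertible on $[0,T]$. By (\ref{adj}), the process $\Phi\tr p-\int\Phi\tr f_x\,dt$ is a continuous local martingale on $[\theta_{k-1},\theta_k)$. Its paths are bounded, so it converges at $\theta_k$ by the Dambis--Dubins--Schwarz theorem. Thus $p(\theta_k-)$ exists. The stated formula follows from (\ref{jump}) and the linear independence of the normals. \hfill$\Box$

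\end{document}
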